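\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Classifying the hazard transformations that avoid built-in selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Unobserved heterogeneity distorts hazard ratios, even in randomized trials. A general remedy is to pass the cumulative hazards through a differential equation to another scale. We determine which equations succeed. Consider a regression model for event histories, with constant or time-varying coefficients, that is described by a finite analytic system driven by cumulative hazards. We show that it is free of built-in selection if and only if the covariates act by a matrix exponential on finitely many linear summaries of the expected event counts. For survival data only two possibilities remain: treatment shifts the survival curve, or it multiplies a single linear summary. Consequently, no non-trivial selection-free model of this kind returns a valid survival curve for every baseline. We also classify the scales on which two arms can be compared. A scalar scale must be a mean or, after linear filtering, the logarithm of a mean. A joint scale that does not depend on the time axis must satisfy the relation between the Nelson--Aalen and Kaplan--Meier estimators in a permutative algebra.
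\end{abstract}
\maketitle

\section{Outline}

Randomization makes the arms of a trial comparable at time zero. If the subjects differ in unobserved ways and the treatment has an effect, the survivors in the two arms soon cease to be comparable. A hazard ratio that is common to all subjects is then not the hazard ratio seen in the trial. This built-in selection is a main objection to causal readings of the Cox model \cite{hernan,acr,post,bifenzi,liu}.

Ryalen, Stensrud and R{\o}ysland \cite{rsr} proposed to use hazards only as an intermediate step. They gave consistent and asymptotically normal plugin estimators for parameters that solve differential equations driven by cumulative hazards, with the aim of reaching scales where selection does no harm. Their theory applies to all sufficiently smooth equations, including those that lead back to a hazard ratio. It does not say which equations remove the selection.

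The known answers concern particular models, or link functions applied to one mean at a time. Aalen's additive model is collapsible \cite{aalen,mv}, and so is the accelerated failure time model \cite{kak}. Among link functions, essentially only the identity and the logarithm are collapsible \cite{gail,nj,dzf}. Farewell et al.\ \cite{fdsh} view regression models as group actions on distributions, as we will, and relate collapsibility to algebraic properties of the action. A differential equation, however, can carry any finite number of nonlinear features of the past. To our knowledge, no classification has been available for transformations with such memory.

We give one here, for analytic systems of any dimension and event history models with finitely many states. Theorem \ref{thm:general} characterizes the selection-free regression models, and Theorem \ref{thm:survival} shows that for survival data there are only two kinds. It follows that the familiar defect of the additive model, that it can produce invalid survival curves, is shared by every non-trivial selection-free survival model in the class. Theorems \ref{thm:scale} and \ref{thm:joint} classify the scales for comparing two arms. The three contrasts in \cite{rsr} are relative survival, the life expectancy difference and the life expectancy ratio. Each is a difference or a ratio of means, and we find that this is forced.

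It is elementary that a collapsible model acts affinely on distributions. The difficulty lies in what comes next. Under an affine model, the treated curve may still depend on the whole baseline history, through a kernel that changes with the regression coefficient. We show that a single change of scale, the same for all coefficients, removes this memory. The dimension of the system bounds the rank of the kernels, as in linear systems theory \cite{kalman}. This makes the space of differential expressions in the baseline almost invariant under the model. A theorem from group theory \cite{schlichting,bl,wagner} then yields an exactly invariant space, which contains the required summaries.

\section{Models and parameters}\label{sec:models}

Fix a finite interval $[0,\mathcal T]$ and an event history model with finitely many states and $k$ types of transitions. A transition may return to the state it left, so recurrent events are included. Let $N^j$ count the transitions of type $j$, and put $\mu_t^j=E[N_t^j]$. The initial distribution is fixed, and gives positive probability to every state that can be left. The probability of being at risk for transition $j$ is then an affine function $p^j(\mu_t)$, and the cumulative hazards are given by
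\begin{equation}\label{eq:mu}
 d\mu_t^j=p^j(\mu_t)\,dA_t^j .
\end{equation}
These are marginal hazards, and no Markov assumption is made; see \cite{ds}. When populations are mixed, $\mu$ is averaged, while $A$ in general is not.

Let $\mathcal E$ be the Banach space of absolutely continuous curves $u:[0,\mathcal T]\to\mathbb R^k$ with $u_0=0$, normed by total variation. We call $\mu\in\mathcal E$ \emph{proper} if it is non-decreasing and every $p^j(\mu_t)$ is positive. We fix a proper reference curve $\mu^*$ that is analytic in $t$ and has strictly positive hazards, e.g.\ constant ones. The words \emph{near} and \emph{small} refer to sufficiently small balls.

An \emph{analytic system} with drivers $Z$ and output $h(X_t)$ is an equation
\begin{equation}\label{eq:system}
 X_t=X_0+\int_0^tF(X_s)\,dZ_s,
\end{equation}
where $F$ and $h$ are real analytic on an open subset of $\mathbb R^d$. We assume that the solution exists on $[0,\mathcal T]$ for the reference drivers. In all the examples of \cite{rsr}, $F$ is rational. By \eqref{eq:mu}, we may append $\mu$ to the state and let $\mu$ drive the system in place of $A$, and we always do so.

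A \emph{scale} is the output $g_t(\mu)\in\mathbb R^m$ of an analytic system driven by $(t,\mu)$. If the control arm has curve $\mu$ and the treated arm has curve $\nu$, the \emph{contrast} is the curve $g(\nu)-g(\mu)$. Ratios are contrasts of logarithms.

For regression models, let $\mathcal B$ be a linear space of analytic curves $\beta:[0,\mathcal T]\to\mathbb R^p$, normed by $|\beta_0|$ plus total variation. Constant curves give constant coefficients. The analytic curves are dense among the absolutely continuous ones, so unrestricted time-varying coefficients are also covered. A \emph{regression model} is an analytic system driven by $(t,\mu,\beta)$, with $X_0$ analytic in $\beta_0$, whose output $\Psi_\beta\mu\in\mathcal E$ satisfies
\begin{equation}\label{eq:additive}
 \Psi_0\mu=\mu,\qquad \Psi_\beta\Psi_\gamma\mu=\Psi_{\beta+\gamma}\mu
\end{equation}
for small $\beta,\gamma\in\mathcal B$ and $\mu$ near $\mu^*$. A subject with baseline $\mu$ and covariate $x$ has curve $\Psi_{x\beta}\mu$. Thus \eqref{eq:additive} says that the model has a linear predictor, and that any covariate level can serve as baseline. We mark quantities computed from $\Psi_\beta\mu$ with a superscript $\beta$.

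\subsection{Survival curves}
Here $k=1$ and $\mu=1-S$. The Cox, Aalen and proportional odds models are
\[
 dA^\beta_t=e^{\beta_t}dA_t,\qquad dA^\beta_t=dA_t+d\beta_t,\qquad
 S_t^\beta=\frac{S_t}{S_t+e^{\beta_t}(1-S_t)} .
\]

\subsection{Restricted mean survival}
Let $R_t=\int_0^tS_s\,ds$ and $\beta_0=0$. The model $S^\beta=S+\beta$ prescribes the life expectancy difference. The model $R_t^\beta=\exp(\int_0^t\beta_sds)R_t$ prescribes the life expectancy ratio. It has memory, since
\[
 S_t^\beta=\exp\Big(\int_0^t\beta_s\,ds\Big)\big(S_t+\beta_tR_t\big).
\]

\subsection{Competing risks and recurrent events}
With $k$ competing causes, $\mu^j$ is the cumulative incidence of cause $j$, and $p^j(\mu)=S=1-\sum_i\mu^i$. With a recurrent event $H$ and a terminal event $D$, $\mu^H$ is the mean frequency function, and $p^H=p^D=1-\mu^D$.

\section{Selection-free transformations}\label{sec:results}

Suppose that the population is divided into unobserved strata $W$, each with its own baseline $\mu_W$, and that the treatment has the same coefficient $\beta$ in every stratum. After randomization, the two arms have the curves $E[\mu_W]$ and $E[\Psi_\beta\mu_W]$. The trial displays the effect that each stratum experiences when
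\begin{equation}\label{eq:collapse}
 E[\Psi_\beta\mu_W]=\Psi_\beta E[\mu_W].
\end{equation}
We impose only a weak form of this requirement.

\begin{definition}\label{def:free}
A regression model is \emph{selection-free} if \eqref{eq:collapse} holds for small $\beta$ whenever there are two equally large strata, with baselines near $\mu^*$, and all curves are proper.
\end{definition}

The next lemma contains the usual connection between collapsibility and linearity. It also shows that, for survival data, it is enough to examine proportional frailty at one baseline. All proofs are in the Appendix.

\begin{lemma}\label{lem:affine}
A regression model is selection-free if and only if $\Psi_\beta$ is affine near $\mu^*$ for every small $\beta$. For survival data, this is also equivalent to \eqref{eq:collapse} holding for $\mu_W=1-\exp(-WA^*)$, whenever $W$ takes finitely many values near $1$ and all curves are proper. Here $A^*$ is the reference cumulative hazard.
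\end{lemma}

By analyticity, $\Psi_\beta$ is then affine on every connected open set around $\mu^*$ on which the system can be solved. So \eqref{eq:collapse} extends to arbitrary mixtures in any convex set of this kind.

A \emph{finite-rank kernel} is a function $P(t)Q(s)$, where $P$ and $Q$ are matrices of analytic functions on $[0,\mathcal T]$.

\begin{definition}\label{def:summary}
A \emph{linear summary} is a scalar expression
\begin{equation}\label{eq:summary}
 z_t(\mu)=c(t)+\int_0^t\ell(t,s)\,d\mu_s+\sum_{j=1}^q a_j(t)\,\mu_t^{(j)},
\end{equation}
where $\ell$ is a finite-rank kernel, $c$ and the row vectors $a_j$ are analytic, and $\mu^{(j)}$ is the $j$th time derivative. It is a \emph{mean} if there are no derivative terms, and \emph{non-constant} if it depends on $\mu$.

A vector $z$ of linear summaries is \emph{separating} if there is a finite set of times such that the following holds for all $t_0<t_1$ with $[t_0,t_1]$ outside this set. If two smooth curves agree on $[0,t_0]$, and their summaries agree on $[t_0,t_1]$, then the curves agree on $[0,t_1]$.
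\end{definition}

A mean is the expectation of the individual outcome $c(t)+\int_0^t\ell(t,s)\,dN_s$. By \eqref{eq:mu}, it is computed from the hazards by a linear system. Survival, restricted mean survival, cumulative incidence and mean frequency are all means. Derivative terms allow for event rates.

\begin{theorem}\label{thm:general}
A regression model is selection-free if and only if there are a finite separating vector $z$ of linear summaries, and matrices $C_t(\beta)$ that are linear in $\beta$ and commute for fixed $t$, such that
\begin{equation}\label{eq:main}
 z_t(\Psi_\beta\mu)=\exp\{C_t(\beta)\}\,z_t(\mu)
\end{equation}
for all small $\beta$, all smooth $\mu$ near $\mu^*$, and all $t$ outside a fixed finite set.
\end{theorem}

The summaries do not depend on $\beta$, and \eqref{eq:main} relates their values at a single time. For survival data one summary suffices.

\begin{theorem}\label{thm:survival}
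A regression model for survival data is selection-free if and only if one of the following holds, for all small $\beta$ and smooth $\mu$ near $\mu^*$, with $L_t(\beta)$ linear in $\beta$:
\begin{enumerate}[(i)]
\item $S_t^\beta=S_t+L_t(\beta)$;
\item $y_t(\Psi_\beta\mu)=\exp\{L_t(\beta)\}\,y_t(\mu)$, where $y$ is a non-constant linear summary and $L$ is not identically zero.
\end{enumerate}
\end{theorem}

\begin{remark}
Definition \ref{def:free} concerns a common effect, but the conclusion also covers heterogeneous effects. Suppose that stratum $W$ has coefficient $\beta_W$. In case (i), the marginal difference is $E[L_t(\beta_W)]$. In case (ii), with $y_t>0$, the marginal ratio is the average of $\exp\{L_t(\beta_W)\}$ with weights proportional to $y_t(\mu_W)$. This is collapsibility in the sense of \cite{hss}, at each time separately.
\end{remark}

\begin{remark}
Finite dimension, additivity and analyticity are all needed. Let $(J\mu)_t=\int_0^t\mu_s\,ds$, and let $\varphi$ and $\psi$ be non-zero smooth functions supported in the first and second half of $[0,\mathcal T]$, respectively. The three families
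\[
 \exp(\beta J)\mu,\qquad \mu+\beta J\mu,\qquad \mu+\beta\psi\int_0^{\cdot}\varphi\,d\mu\qquad(\beta\in\mathbb R)
\]
are affine in $\mu$. The first is not given by a finite system, the second violates \eqref{eq:additive}, and the third is not analytic. None is of type (i). None is of type (ii) either, since there $\exp\{L_t(\beta)\}$ must be the coefficient of $d\mu_t$ in $d(\Psi_\beta\mu)_t$, which here equals one. The accelerated failure time model is an important selection-free model that lies outside the class \eqref{eq:system}.
\end{remark}

The Cox model turns every baseline into a valid survival curve, while the additive model does not. No choice of equation combines the virtues of the two.

\begin{corollary}\label{cor:improper}
Consider a selection-free regression model for survival data, and a small $\beta$. If $\Psi_\beta\mu$ and $\Psi_{-\beta}\mu$ are defined and proper for every proper $\mu$, then $\Psi_\beta$ is the identity.
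\end{corollary}

We now turn to scales, where no model is imposed on the two arms.

\begin{definition}\label{def:scale}
A scale $g$ is \emph{selection-free} if the following holds for proper curves near $\mu^*$. Whenever $g(\nu_1)-g(\mu_1)=g(\nu_2)-g(\mu_2)=\theta$, also
\[
 g\Big(\frac{\nu_1+\nu_2}2\Big)-g\Big(\frac{\mu_1+\mu_2}2\Big)=\theta .
\]
Let $\kappa_t(\mu)$ be the $m\times m$ matrix that multiplies $(d\mu_t^1,\dots,d\mu_t^m)$ in $dg_t$. The scale is \emph{regular} if, for some numbering of the transitions, $\kappa_t(\mu^*)$ is invertible for every $t$.
\end{definition}

A scale such as $R$, whose differential has no $d\mu$ term, is first replaced by its time derivative. A scale such as $\log A$, which is singular at time zero, is considered from a later starting time, with the earlier hazards kept fixed. Both operations take selection-free scales to selection-free scales.

\begin{theorem}\label{thm:scale}
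In any event history model, a regular scalar scale $g$ is selection-free if and only if one of the following holds near $\mu^*$:
\begin{enumerate}[(i)]
\item $g$ is a mean;
\item there are a positive mean $y$, a function $c$ and a non-zero finite-rank kernel $\lambda$ such that
\begin{equation}\label{eq:logmean}
 \log y_t(\mu)=c(t)+\int_0^t\lambda(t,s)\,dg_s(\mu).
\end{equation}
\end{enumerate}
In both cases $1/\kappa$ is a mean, and in case (ii) one can take $y=1/|\kappa|$.
\end{theorem}

In case (ii) the contrast determines the ratio $y(\nu)/y(\mu)$. The filter in \eqref{eq:logmean} is separating by Lemma \ref{lem:sep} below, so the ratio also determines the contrast in the sense of Definition \ref{def:summary}. The last sentence of the theorem gives a simple test: read off the coefficient of $d\mu^1$ and invert it.

There are more possibilities when several contrasts are common to the strata at once. We describe them for systems without a $dt$ term. Such scales are unaffected by a monotone change of the time axis, and it is natural to take $\mu^*=0$.

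\begin{theorem}\label{thm:joint}
Let $g$ be an $\mathbb R^m$-valued scale with $g_0=0$ whose system has no $dt$ term. Suppose that the matrix $C$ that multiplies $d\mu$ in $dg$ at time zero has rank $m$. Then $g$ is selection-free near $\mu^*=0$ if and only if there is a bilinear product on $\mathbb R^m$ with
\begin{equation}\label{eq:perm}
 (a\circ b)\circ c=a\circ(b\circ c)=b\circ(a\circ c),
\end{equation}
such that $y=C\mu$ satisfies
\begin{equation}\label{eq:km}
 y_t=g_t+\int_0^ty_s\circ dg_s .
\end{equation}
\end{theorem}

Algebras with the identities \eqref{eq:perm} are called permutative \cite{chapoton}. A related correspondence, between commutative group actions and commutative algebras, is known in algebraic geometry \cite{ht}. For $m=1$ and $a\circ b=-ab$, equation \eqref{eq:km} is the relation between a distribution function and its cumulative hazard.

\section{Selection-free transformation examples}

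\subsection{Survival curves}
Aalen's model is of type (ii) in Theorem \ref{thm:survival} with $y=S$, and its multiplier is the relative survival. The risk ratio corresponds to $y=1-S$. For the scale $\log A$ we get $1/\kappa=-S\log S$, and for the log odds we get $1/\kappa=S(1-S)$. Neither is affine in $S$, which recovers the non-collapsibility of these scales.

\subsection{Restricted mean survival}
Since $R_t=t-\int_0^t(t-s)\,d\mu_s$ is a mean, the life expectancy difference and ratio are of types (i) and (ii). For the latter, $g=(\log R)'=S/R$ has $1/\kappa=-R$, and \eqref{eq:logmean} holds with $\lambda(t,s)=t-s$.

The average hazard $(1-S)/R$ of \cite{uh} is built from means, but its ratio between arms is not selection-free. The scale $g=\log(1-S)-\log R$ is not a mean, and $1/\kappa=1-S$. Suppose that \eqref{eq:logmean} holds with $y=1-S$, and let $\Lambda$ be the operator with kernel $\lambda$. Differentiation in the direction $(1-S)v$ gives
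\[
 v-\Lambda v=\Lambda\Big(R^{-1}\int_0^{\cdot}(1-S_s)v_s\,ds\Big).
\]
The left side does not depend on $\mu$. By Lemma \ref{lem:sep}, neither does $(1-S_s)/R_t$, which is false.

\subsection{Competing risks}
Differences and ratios of cumulative incidences are selection-free, and so is the scale $-\log(1-\mu^1)$. A single cause-specific cumulative hazard $A^1$ is not. It has $1/\kappa=S$, and $S$ changes with $A^2$ while $A^1$ is kept fixed, so \eqref{eq:logmean} fails. The joint scale $(A^1,\dots,A^k)$ is selection-free, by Theorem \ref{thm:joint} with $a\circ b=-(\sum_ja_j)b$. For the model $dA^\beta=dA+d\beta$, with $\beta_0=0$ and $\bar\beta=\sum_j\beta^j$, equation \eqref{eq:main} reads
\[
 \begin{pmatrix}S_t^\beta\\ (\mu^\beta)'_t\end{pmatrix}
 =\exp\begin{pmatrix}-\bar\beta_t&0\\ \beta_t'&-\bar\beta_tI\end{pmatrix}
 \begin{pmatrix}S_t\\ \mu'_t\end{pmatrix}.
\]
So derivative terms and non-diagonalizable matrices do occur.

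\subsection{Recurrent events}
The mean frequency function is a mean, and the joint scale $(A^H,A^D)$ corresponds to $a\circ b=-a_Db$. Without a terminal event, the proportional rates model $(\mu^\beta)'=e^\beta\mu'$ is selection-free and always proper. Corollary \ref{cor:improper} therefore does not extend to all event history models.

\subsection{An intermediate state}
Consider the chain $0\to1\to2$, and let $r>0$ be the ratio of the initial probabilities of states $0$ and $1$. The two cumulative hazards satisfy \eqref{eq:km} with $a\circ b=(-a_1b_1,(ra_1-a_2)b_2)$. Here $(e_1\circ e_1)\circ e_2=-re_2$, while $e_1\circ(e_1\circ e_2)=r^2e_2$. Hence the hazard differences are not selection-free, even jointly.

\section{Performance of plugin estimators}

The classification decides whether a randomized trial can recover a common effect.

\begin{corollary}\label{cor:estimation}
Let $g$ be a regular scalar scale for survival or competing risks data. Consider two-arm trials with i.i.d.\ subjects in each arm and completely independent censoring that exceeds $\mathcal T$ with positive probability. Suppose that the unobserved strata have proper curves near $\mu^*$ and a common contrast $\theta$.

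If $g$ is of type (i) or (ii) in Theorem \ref{thm:scale}, then the plugin estimator of \cite{rsr}, based on the marginal Nelson--Aalen estimators, is consistent for $\theta$ uniformly on $[0,\mathcal T]$. Otherwise no estimator is consistent for $\theta$ in all such trials, however small the neighborhood of $\mu^*$.
\end{corollary}

\section*{Appendix: Proofs}

\subsection*{Preliminaries}
An operator $(Gu)_t=\int_0^t\Gamma(t,s)\,du_s$ with a continuous kernel determines that kernel on $s\le t$. We call $\Gamma(t,t)$ its \emph{gain}. Two standard facts will be used repeatedly.

(P1) The output of \eqref{eq:system} is an analytic function of $X_0$ and the drivers, in the total variation norm. This follows from the analytic implicit function theorem, since the linearized equation is of Volterra type. The derivative with respect to the drivers has kernel
\[
 \nabla h(X_t)\,\Phi_t\cdot\Phi_s^{-1}F(X_s),
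\]
where $\Phi$ is the fundamental matrix of the linearized equation. Its gain is the coefficient of $dZ_t$ in $dh(X_t)$. If the drivers are analytic in $t$, this is a finite-rank kernel with inner dimension $d$. The output is also continuous in the $C^1$ norm, and it is jointly smooth in time and parameters if the drivers are.

(P2) Suppose that an analytic function on a ball of curves vanishes on a $C^1$-neighborhood of some $C^1$ point of the ball. Then it vanishes on the ball. Indeed, it vanishes along the segment from that point to any other $C^1$ point, and such points are dense.

If $G$ has the finite-rank kernel $P(t)Q(s)$, then for smooth $u$ and an analytic row vector $b$,
\begin{align}
 (Gu)_t^{(j)}&=P^{(j)}(t)\int_0^tQ\,du+\sum_{i=1}^ja_{ji}(t)u_t^{(i)},\qquad a_{jj}=PQ,\label{eq:der}\\
 \int_0^tb\,d(Gu)&=\int_0^t\{b(s)P(s)+H(t)-H(s)\}Q(s)\,du_s,\label{eq:comp}
\end{align}
where the $a_{ji}$ are analytic and $H(t)=\int_0^tbP'\,ds$. In particular, operators with finite-rank kernels are closed under composition.

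Let $K$ be the field of quotients of analytic functions on $[0,\mathcal T]$. A non-zero element has finitely many zeros and poles. Let $\mathcal M$ be the $K$-linear span of the summaries \eqref{eq:summary} with $c=0$, acting on smooth $u\in\mathcal E$. Let $\mathcal M_q$ consist of the elements with derivatives of order at most $q$. Let $\mathcal D$ consist of those with no integral term, and put $\mathcal D_q=\mathcal D\cap\mathcal M_q$.

The representation \eqref{eq:summary} is unique. Testing with $u'$ supported in $(0,t)$ identifies $\ell(t,\cdot)$, and then the $a_j(t)$ are identified. Thus $\mathcal M=\mathcal D\oplus\mathcal M_0$ and $\dim_K\mathcal D_q=kq$. By \eqref{eq:der} and \eqref{eq:comp}, composition $z\mapsto zG$ is a $K$-linear map that preserves each $\mathcal M_q$.

When $k=1$, every non-zero $z\in\mathcal M$ has an \emph{order} and a \emph{leading coefficient}. If $z\notin\mathcal M_0$, they are the order and the coefficient of its highest derivative. If $z\in\mathcal M_0$, then by analyticity
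\[
 \ell(t,s)=a(t)\frac{(t-s)^r}{r!}+O\big((t-s)^{r+1}\big)
\]
for some $r\ge0$ and non-zero $a\in K$, and they are $-r$ and $a$. In both cases, differentiation in $t$ raises the order by one and keeps the leading coefficient.

\begin{lemma}\label{lem:sep}
Let $z$ be a vector of linear summaries, with linear part $z^\circ$.
\begin{enumerate}[(a)]
\item Suppose that, for some $q\ge1$, the $K$-span of the components of $z^\circ$ and their derivatives contains each component of $u^{(q)}$ modulo $\mathcal M_{q-1}$. Then $z$ is separating. In particular, every non-constant summary is separating when $k=1$.
\item If $z$ is separating, $\Delta$ has a finite-rank kernel and $z^\circ\Delta=0$, then $\Delta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Exclude time zero and the poles of the coefficients. Suppose that a smooth $u$ vanishes on $[0,t_0]$ and that $z^\circ(u)=0$ on $[t_0,t_1]$. All derivatives of $u$ vanish at $t_0$, so the lower order terms are integrals of $u^{(q)}$. Hence $|u_t^{(q)}|\le C\int_{t_0}^t|u_s^{(q)}|\,ds$ on $[t_0,t_1]$, and Gronwall's inequality gives $u=0$ there. When $k=1$, differentiate until the order is positive and divide by the leading coefficient.

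(b) Choose $[t_0,t_1]$ without excluded times. If a smooth $u$ vanishes on $[0,t_0]$, so does $\Delta u$, and separation gives $\Delta u=0$ on $[0,t_1]$. The kernel of $\Delta$ therefore vanishes for $t_0<s<t<t_1$. Being analytic, it vanishes everywhere.
\end{proof}

The next lemma is the vector space version of Schlichting's theorem \cite{schlichting,bl,wagner}. We reproduce a known short proof. For subspaces $U$ and $V$, write $[U:V]=\dim\,(U+V)/V$.

\begin{lemma}\label{lem:almost}
Let a group act linearly on a vector space, and let $\mathcal F$ be the orbit of a subspace $V$. Suppose that $[U:U']\le d$ for all $U,U'\in\mathcal F$. Then there is an invariant subspace $\mathcal Z$ with $[\mathcal Z:V]\le2d$ and $[V:\mathcal Z]<\infty$.
\end{lemma}

\begin{proof}
For a finite intersection $I$ of members of $\mathcal F$, put $n(I)=\max_{U\in\mathcal F}[I:U]\le d$. Let $n$ be the least value of $n(I)$. When $n(I)=n$, define
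\[
 I^+=\bigcap\{I+U:\ U\in\mathcal F,\ [I:U]=n\}.
\]
If $I'\subset I$ is another finite intersection, then $n(I')=n$. Moreover, $[I':U]=n$ implies $[I:U]=n$ and $I'+U=I+U$. Hence $I^+\subset(I')^+$.

The spaces $I^+$ thus form a directed family that is permuted by the group, and their union $\mathcal Z$ is an invariant subspace. Each $I^+$ lies in some $I+U$ with $[I:U]=n$, so $[I^+:V]\le n+d\le2d$. The bound passes to the directed union. Finally $\mathcal Z\supset I$, and $[V:I]$ is finite.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:affine}}
\begin{proof}
All curves in Definition \ref{def:free} are proper when $(\beta,\mu_1,\mu_2)$ is close to $(0,\mu^*,\mu^*)$ in the $C^1$ norm. By (P2), a selection-free model therefore preserves all midpoints near $\mu^*$. Being continuous, $\Psi_\beta$ is affine. Conversely, continuous affine maps commute with expectations.

Now assume only the frailty condition, and take $\beta$ small in the $C^1$ norm. For finitely many $w$ near $1$, including $1$, the map $\Psi_\beta$ is affine on the convex hull of the curves $\mu_w$. By analyticity it is affine on the part of their affine span that lies in a fixed ball around $\mu^*$.

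The union of these spans is dense in $\mathcal E$. To see this, let $u\mapsto\int\varphi\,du$, with $\varphi$ bounded, annihilate every $\mu_w-\mu_1$. Then $w\int\varphi e^{-wA^*}dA^*$ is constant near $w=1$. This function is entire and vanishes at $w=0$, so it vanishes identically. Uniqueness of Laplace transforms gives $\varphi=0$ almost everywhere. Thus $\Psi_\beta$ is affine on the ball. Analytic continuation along rays in $\mathcal B$ extends this to all small $\beta$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:general}}
\begin{proof}
Suppose first that \eqref{eq:main} holds. Differentiating in $\mu$ shows that $z^\circ D\Psi_\beta(\mu)$ does not depend on $\mu$. For analytic $\mu$, the operator $D\Psi_\beta(\mu)-D\Psi_\beta(\mu^*)$ has a finite-rank kernel, so it is zero by Lemma \ref{lem:sep}(b). Analytic curves are dense, and hence $\Psi_\beta$ is affine.

Suppose next that the model is selection-free. Extend $\Psi_\beta$ affinely to $\mathcal E$, and let $G_\beta$ be its linear part.

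\emph{Step 1: a group of bounded rank.} By \eqref{eq:additive}, $G_\beta G_\gamma=G_{\beta+\gamma}$ for small $\beta$ and $\gamma$. Since $G_\beta$ is analytic in $\beta$, we have $G_\beta=\exp B_\beta$, where the bounded operators $B_\beta$ commute and are linear in $\beta$. This formula defines a group $\{G_\beta:\beta\in\mathcal B\}$. Each member has a finite-rank kernel, because $G_\beta=(G_{\beta/N})^N$ and (P1) applies for large $N$. We claim that the inner dimension can always be taken to be at most $d$.

Let $\tau=\mathcal T/2$. Let $H(G)$ be the operator that takes a curve $u$ that is constant on $[\tau,\mathcal T]$ to the restriction of $Gu$ to $[\tau,\mathcal T]$. Write the kernel of $G$ as $P(t)Q(s)$ with least inner dimension $r$. The columns of $P$ are then linearly independent over $\mathbb R$, and so are the rows of $Q$. By analyticity they remain independent on $[\tau,\mathcal T]$ and on $[0,\tau]$, respectively. Since $H(G)u=P\int_0^\tau Q\,du$, the rank of $H(G)$ is $r$.

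By (P1), $H(\exp(\epsilon B_\beta))$ has rank at most $d$ for small $\epsilon$. Its minors of order $d+1$, formed from $d+1$ curves and $d+1$ point evaluations, are entire functions of $\epsilon$. They therefore vanish at $\epsilon=1$, which proves the claim.

\emph{Step 2: an invariant space.} The group acts $K$-linearly on $\mathcal M$. By \eqref{eq:der} and Step 1, $\mathcal DG_\beta$ lies in the span of $\mathcal D$ and the at most $d$ components of $\int_0^tQ\,du$. Hence
\[
 [\mathcal DG_\beta:\mathcal DG_\gamma]=[\mathcal DG_{\beta-\gamma}:\mathcal D]\le d .
\]
Lemma \ref{lem:almost} gives an invariant $K$-subspace $\mathcal Z\subset\mathcal M$ with $[\mathcal Z:\mathcal D]\le2d$ and $[\mathcal D:\mathcal Z]<\infty$. Each $\mathcal Z_q=\mathcal Z\cap\mathcal M_q$ is invariant and has dimension at most $kq+2d$.

The numbers $[\mathcal D_q:\mathcal Z]$ are non-decreasing and bounded, so $\mathcal D_q+\mathcal Z=\mathcal D_{q-1}+\mathcal Z$ for some $q\ge1$. Thus $\mathcal Z_q$ contains each component of $u^{(q)}$ modulo $\mathcal D_{q-1}$. Take a basis of $\mathcal Z_q$, clear denominators and append the constant $1$. The result is a vector $z$ of, say, $n$ linear summaries. It is separating by Lemma \ref{lem:sep}(a).

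\emph{Step 3: the exponential form.} For small $\beta$ we have $\Psi_\beta\mu=\Psi_\beta\mu^*+G_\beta(\mu-\mu^*)$, and $\Psi_\beta\mu^*$ is analytic. Invariance of $\mathcal Z_q$ therefore gives a matrix $U_\beta$ over $K$ with $z(\Psi_\beta\mu)=U_\beta z(\mu)$.

The components of $z$ are independent over $K$, and polynomials are dense in $C^q$. So there are analytic curves $\mu_1,\dots,\mu_n$ for which the matrix $Y$ with columns $z(\mu_i)$ is invertible over $K$. Outside the finitely many zeros of $\det Y$,
\[
 U_\beta(t)=\big(z_t(\Psi_\beta\mu_1),\dots,z_t(\Psi_\beta\mu_n)\big)\,Y(t)^{-1}.
\]
This is smooth in $\beta$ on finite-dimensional subspaces of $\mathcal B$, and $U_{\beta+\gamma}=U_\beta U_\gamma$ by \eqref{eq:additive}. Hence $U_\beta(t)=\exp C_t(\beta)$, where the matrices $C_t(\beta)=\partial_\epsilon U_{\epsilon\beta}(t)|_{\epsilon=0}$ commute and are linear in $\beta$.
\end{proof}

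\subsection*{Proof of Theorem \ref{thm:survival}}
\begin{proof}
Models of type (i) are affine. Models of type (ii) are selection-free by Theorem \ref{thm:general} and Lemma \ref{lem:sep}(a).

Conversely, let $\mathcal Z$ be the invariant space from the previous proof, and let $\rho_\beta$ be the gain of $G_\beta$. For non-zero $z\in\mathcal M$, the difference $zG_\beta-\rho_\beta z$ is zero or has lower order than $z$. For positive orders this follows from \eqref{eq:der}, and the other cases reduce to that one by differentiation in $t$.

Elements of different orders are linearly independent, and $\mathcal Z_0$ is finite-dimensional. So $\mathcal Z$ has a non-zero element $z$ of least order, and we may clear its denominators. Since $zG_\beta-\rho_\beta z$ lies in $\mathcal Z$,
\begin{equation}\label{eq:eigen}
 zG_\beta=\rho_\beta z\qquad\text{for every }\beta\in\mathcal B .
\end{equation}
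It follows that $\rho_{\beta+\gamma}=\rho_\beta\rho_\gamma$, and by continuity $\log\rho_\beta$ is linear in $\beta$. Lemma \ref{lem:sep}, applied to $G_\beta-I$, also gives
\begin{equation}\label{eq:gainone}
 \rho_\beta\equiv1\quad\Longrightarrow\quad G_\beta=I .
\end{equation}
Note that \eqref{eq:eigen} and \eqref{eq:gainone} use only that the $\Psi_\beta$ are affine maps of scalar curves, satisfy \eqref{eq:additive}, and are computed by an analytic system.

If every $\rho_\beta$ is identically one, then $\Psi_\beta$ is a translation. The translation is additive and continuous in $\beta$, and (i) holds. Otherwise, choose a small $\gamma$ with $\rho_\gamma\not\equiv1$. By \eqref{eq:eigen}, $z(\Psi_\beta\mu)=\rho_\beta z(\mu)+c_\beta$ with $c_\beta$ analytic. Since $\Psi_\beta$ and $\Psi_\gamma$ commute, $(\rho_\gamma-1)c_\beta=(\rho_\beta-1)c_\gamma$. The non-constant summary $y=(\rho_\gamma-1)z+c_\gamma$ thus satisfies $y(\Psi_\beta\mu)=\rho_\beta y(\mu)$, which is (ii).
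\end{proof}

\subsection*{Proof of Corollary \ref{cor:improper}}
\begin{proof}
The proper curves form a convex set, so by analyticity $\Psi_{\pm\beta}$ agree with their affine extensions on it. Let $\mu$ rise from $0$ to $a<1$ during $[t,t+\delta]$. As $\delta\to0$, the increment of $\Psi_\beta\mu$ over this interval tends to $a\rho_\beta(t)$. It is at most one, and letting $a\to1$ gives $\rho_\beta\le1$. Likewise $1/\rho_\beta=\rho_{-\beta}\le1$, so $\rho_\beta\equiv1$. By \eqref{eq:gainone}, $\Psi_{\pm\beta}\mu=\mu\pm b$ for some $b\in\mathcal E$. Taking $\mu=0$ shows that both $b$ and $-b$ are non-decreasing, so $b=0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:scale}}
We begin with a reduction that holds for regular $\mathbb R^m$-valued scales, and also when $\mu^*=0$. Let $\iota$ embed $\mathbb R^m$-valued curves as the first $m$ coordinates, and put $\tilde g(a)=g(\mu^*+\iota a)-g(\mu^*)$.

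Since $\kappa$ is invertible, the expression for $dg$ can be solved for $(d\mu^1,\dots,d\mu^m)$. This gives an analytic system that recovers $\mu=g^\dagger(g(\mu),V)$ from $g(\mu)$ and the last $k-m$ coordinates $V$ of $\mu$. In particular $\tilde g$ has a local analytic inverse, and $D\tilde g(a)^{-1}$ has gain $\kappa^{-1}$. Define
\[
 T_\theta a=\tilde g^{-1}\big(\tilde g(a)+\theta\big),\qquad \pi=D\tilde g(0)^{-1}Dg(\mu^*).
\]
Then $\pi\iota=I$. The maps $T_\theta$ are computed by an analytic system and satisfy \eqref{eq:additive}. Writing $\kappa_t(a)$ for $\kappa_t(\mu^*+\iota a)$, the gain of $DT_\theta(a)$ is $\kappa_t(T_\theta a)^{-1}\kappa_t(a)$.

\begin{lemma}\label{lem:reduce}
The scale $g$ is selection-free if and only if $g(\mu^*+u)=g(\mu^*+\iota\pi u)$ for small $u$, and $T_\theta$ is affine for small $\theta$. In that case $a\mapsto D\tilde g(a)^{-1}$ and $\mu\mapsto\kappa_t(\mu)^{-1}$ are affine.
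\end{lemma}

\begin{proof}
Under the two conditions, the contrast equals $\theta$ exactly when $\pi(\nu-\mu^*)=T_\theta\pi(\mu-\mu^*)$. This is an affine condition, so it is preserved by all mixtures.

Conversely, Definition \ref{def:scale} says that the map $(\mu,V)\mapsto g^\dagger(g(\mu)+\theta,V)$ preserves midpoints when all curves are proper. By (P2) it is affine for every small $\theta$. If $\mu^*=0$, we apply (P2) at the curve $\epsilon t(1,\dots,1)$, with $\epsilon>0$ small. Keeping the last $k-m$ coordinates at their reference values shows that $T_\theta$ is affine. Taking $\theta=0$ and $V$ at its reference value shows that $u\mapsto\tilde g^{-1}(g(\mu^*+u)-g(\mu^*))$ is affine, and hence equal to its derivative $\pi$.

Finally, $D\tilde g(a)^{-1}v=\partial_\epsilon T_{\epsilon v}a|_{\epsilon=0}$ is affine in $a$, and therefore so is the gain $\kappa_t(a)^{-1}$. Since $Dg(\mu^*+u)\iota=D\tilde g(\pi u)$, we have $\kappa_t(\mu^*+u)=\kappa_t(\pi u)$.
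\end{proof}

\begin{proof}[Proof of the theorem]
Let $g$ be scalar and selection-free. By Lemma \ref{lem:reduce}, $y=1/|\kappa|$ is affine in $\mu$. It is also the output of an analytic system. So it equals its linearization at $\mu^*$, which is a mean by (P1).

The affine map $T_\theta$ has gain $\rho_\theta=y(T_\theta a)/y(a)$, independently of $a$. Hence $\log\rho_\theta$ is additive and continuous, and equals $\Lambda\theta$ for a linear operator $\Lambda$. By (P1), $\Lambda$ has a finite-rank kernel $\lambda$. Taking $a=0$ and $\theta=g(\mu)-g(\mu^*)$ gives
\[
 \log y(\mu)-\log y(\mu^*)=\Lambda\big(g(\mu)-g(\mu^*)\big).
\]
If $\Lambda\ne0$, this is (ii). If $\Lambda=0$, then \eqref{eq:gainone} shows that $T_\theta$ is a translation for analytic $\theta$, and by density for all small $\theta$. Then $\tilde g^{-1}(\theta)=T_\theta0$ is additive and continuous in $\theta$. So $g$ is affine, and it is a mean by (P1).

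For the converse, means are clearly selection-free. Assume (ii), and let $\Lambda$ have kernel $\lambda$. Differentiating \eqref{eq:logmean} gives $\Lambda Dg(\mu)=y^\circ/y(\mu)$. Since $Dg(\mu^*)(I-\iota\pi)=0$, we get $y^\circ(I-\iota\pi)=0$, and therefore $\Lambda Dg(\mu)(I-\iota\pi)=0$. Lemma \ref{lem:sep} gives $Dg(\mu)(I-\iota\pi)=0$ for analytic $\mu$, and by density for all $\mu$ near $\mu^*$. This proves the first condition of Lemma \ref{lem:reduce}.

Next, $y(\mu^*+\iota T_\theta a)=e^{\Lambda\theta}y(\mu^*+\iota a)$. The summary $a\mapsto y(\mu^*+\iota a)$ is non-constant because $\Lambda\neq0$, so it is separating. The first paragraph of the proof of Theorem \ref{thm:general} shows that $T_\theta$ is affine for analytic $\theta$. By density it is affine for all small $\theta$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:joint}}
\begin{proof}
Write $L(a)b=a\circ b$. The identities \eqref{eq:perm} say that
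\begin{equation}\label{eq:L}
 L(a\circ b)=L(a)L(b)=L(b)L(a).
\end{equation}

Suppose that \eqref{eq:km} and \eqref{eq:L} hold. Then $U=I+L(y)$ solves $dU=U\,L(dg)$, so $U=\exp L(g)$. If $y^0$ and $y^1$ belong to the two arms, the contrast therefore equals $\theta$ exactly when
\[
 dy^1=\exp\{L(\theta)\}\big(dy^0+d\theta+y^0\circ d\theta\big).
\]
This condition is affine in $(y^0,y^1)$, so $g$ is selection-free.

Conversely, let $g$ be selection-free. The state is constant when $\mu=0$, so $g$ is regular and $Dg(0)u=Cu$. By Lemma \ref{lem:reduce}, $g$ depends on $\mu$ only through $y=C\mu$, and we may take $y$ as the driver. By the same lemma, the inverse of the coefficient of $dy_t$ in $dg_t$ is affine in $y$. It equals its linearization at zero, which has the form $I+L(y_t)$ with $L$ linear, because the linearized state depends on $y_t$ only. This gives \eqref{eq:km}.

It remains to prove \eqref{eq:L}. By \eqref{eq:km}, the curve $w=Dg(y)^{-1}v$ solves
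\[
 dw=dv+y\circ dv+w\circ dg .
\]
By Lemma \ref{lem:reduce} it is affine in $y$. It therefore equals its first order expansion at $y=0$, which is
\[
 w_t=v_t+\int_0^t(y\circ dv+v\circ dy).
\]
Comparing the two equations gives $w\circ dg=v\circ dy=v\circ(dg+y\circ dg)$. Take $y$ and $v$ piecewise linear. The direction of $g$ immediately after time $t$ can be chosen freely, so
\[
 L(w_t-v_t)=L(v_t)L(y_t).
\]
If $y$ first moves from $0$ to a small $a$, and $v$ then moves from $0$ to $b$, we have $w_t-v_t=a\circ b$. In the opposite order, $w_t-v_t=b\circ a$. Hence $L(a\circ b)=L(b)L(a)=L(b\circ a)$. By bilinearity this holds for all $a$ and $b$, and \eqref{eq:L} follows.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:estimation}}
\begin{proof}
If $g$ is selection-free, the contrast between the marginal curves is $\theta$, by the proof of Lemma \ref{lem:reduce}. The marginal Nelson--Aalen estimators are uniformly consistent. Their total variations are bounded in probability, so they are predictably uniformly tight. Theorem 1 of \cite{rsr} states that these two properties make the plugin estimator uniformly consistent, provided that $F$ is locally Lipschitz with linear growth on a domain containing the trajectory. An analytic $F$ satisfies this on a bounded neighborhood of the trajectory.

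If $g$ is not selection-free, every ball around $\mu^*$ contains two strata with a common contrast $\theta$ whose mixture has a contrast $\bar\theta\ne\theta$. For survival and competing risks data, the law of an arm on $[0,\mathcal T]$ is determined by its curve. The homogeneous trial with the same marginal curves thus produces data with the same law, and its common contrast is $\bar\theta$. No estimator is consistent in both trials.
\end{proof}

\end{document}
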